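\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bC{\mathbb C}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cT{\mathcal T}
\def\cW{\mathcal W}
\def\tr{\operatorname{tr}}
\def\Tr{\operatorname{Tr}}
\def\Var{\operatorname{Var}}
\def\gen{\operatorname{gen}}
\def\Cat{\mathrm{Cat}}
\def\free{\mathrm{free}}
\def\sp{\mathrm{sp}}

\begin{document}

\title{Sharp overlap bounds for tensor GUE random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Collins and Yuan compared a sum of independent GUE matrices with matrix coefficients, each acting on more than half of $m$ sites of dimension $N$, with its free model. We determine the cost of small overlaps in this comparison. Suppose that every term acts on at least $r$ sites and any two terms share at least $\alpha<r$ sites, and put $\rho=(m-r)/((r-\alpha)N^\alpha)$. If the logarithm of the total dimension is $o(N^r)$, then with high probability the norm is at most $(1+o(1))\sqrt{1+\rho}$ times the free norm, for any number of terms. Explicit models supported on sunflowers attain this factor. When $N^\alpha\to\infty$, all such models are free of outliers if and only if $\rho\to0$, and the counterexamples have scalar coefficients. For two terms with scalar coefficients, in the limit $r\to\infty$, the worst excess is of exact order $N^{-4\alpha/3}$.
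\end{abstract}

\maketitle

\section{Introduction and statement of main results}

\subsection{Motivating considerations}

By the theorem of Haagerup and Thorbj{\o}rnsen \cite{HT}, the norm of a polynomial in large independent GUE matrices can be computed with free semicircular elements. In a quantum spin system each interaction sees only some of the sites, and one may ask how much the interactions must overlap for this to remain true.

Let $J_1,\dots,J_k$ be subsets of $[m]=\{1,\dots,m\}$, not necessarily distinct. Let $G_1,\dots,G_k$ be independent operators on $\cH=(\bC^N)^{\otimes m}$, where $G_i$ acts as a GUE matrix with $\bE G_i^2=1$ on the sites of $J_i$ and as the identity elsewhere. Given deterministic self-adjoint $d\times d$ matrices $B_i$ and a free semicircular family $(s_i)$, set
\[
X_N=\sum_{i=1}^kB_i\otimes G_i,\qquad X_\free=\sum_{i=1}^kB_i\otimes s_i,\qquad \Gamma=\Big\|\sum_{i=1}^kB_i^2\Big\|.
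\]
Collins and Yuan \cite[Theorem 1]{CY} treated the case $\alpha=\min_i(2|J_i|-m)>0$. Using \cite{BBvH}, they showed that with high probability the spectrum of $X_N$ lies within
\begin{equation}\label{eq-CY}
CN^{-\alpha/4}(\Gamma\Theta)^{1/4}\ln^{3/4}(dN^m),\qquad \Theta=\sum_i\Tr B_i^2,
\end{equation}
of that of $X_\free$. Their estimate allows both $k$ and $m$ to grow. We ask what the true error is in this uniform setting, and how far the condition $|J_i|>m/2$ can be relaxed.

For a fixed family of supports and $N\to\infty$, strong convergence was proved by Chen, Garza-Vargas and van Handel \cite[Section 9.4]{CGV}. Caspers and Chen \cite{CC} extended this to growing coefficients, choosing $N$ large after the supports. The limits are $\varepsilon$-free semicircular families, for which Khintchine inequalities are given in \cite{CM,OTY}. These limits record whether two supports meet, but not the dimension of the overlap.

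At finite size, the best general comparison that we know is due to Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite[Theorem 1.6]{BKNPW}. With the covariance estimate of \cite{CY}, it bounds the relative excess of the expected norm by $C(\Theta\ln(dN^m)/(\Gamma N^\alpha))^{1/3}$ when this quantity is small. This still requires $|J_i|>m/2$ and $m\ln N\ll N^\alpha$.

We show that the overlaps cost a constant factor, which involves neither $\Theta$ nor a logarithm, and we construct examples that attain it. The constant comes from monogamy of entanglement. If a system of dimension $n$ has $\ell$ partners, the sum of the $\ell$ projections onto the maximally entangled states has norm $1+(\ell-1)/n$, a fact familiar from optimal cloning \cite{We,KKR}.

\subsection{Statement of the results and organization}

Throughout, $N\ge2$ and $0\le\alpha<r\le m$ are integers. We call the model \emph{admissible} if $|J_i|\ge r$ and $|J_i\cap J_j|\ge\alpha$ for all $i,j$, and we put
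\[
\rho=\frac{m-r}{(r-\alpha)N^\alpha}.
\]
In the setting of \cite{CY}, take $r=\min_i|J_i|$. If $r<m$, then $\alpha=2r-m$ gives $\rho=N^{-\alpha}$. If $r=m$, then $\rho=0$ for any $\alpha<r$.

\begin{theorem}\label{Thm-1}
Consider an admissible model, with $k$ and $d$ arbitrary. For $t\ge0$, let $\delta=N^{-r}(\ln(4dN^m)+t^2)$. If $\delta\le1$, then
\begin{equation}\label{eq-norm}
\bP\Big(\|X_N\|>\sqrt{1+\rho}\,(1+\delta^{2/3})\,\|X_\free\|\Big)\le e^{-t^2}.
\end{equation}
If $\rho+18\sqrt\delta\le1$, then
\begin{equation}\label{eq-spec}
\bP\Big(\sp(X_N)\subseteq\sp(X_\free)+(2\rho+20\sqrt\delta)\sqrt\Gamma\,[-1,1]\Big)\ge1-e^{-t^2}.
\end{equation}
\end{theorem}

The logarithm is now divided by the dimension $N^r$ of an interaction, and no longer by the dimension $N^\alpha$ of an overlap. Our examples concern the term $\rho$. We make no claim of optimality for the terms in $\delta$.

A \emph{sunflower with $\ell$ petals} consists of $\ell$ sets of size $r$, any two of which meet in the same core of $\alpha$ sites. We place it on $m=\alpha+\ell(r-\alpha)$ sites, so that
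\[
\cH=\bC^n\otimes(\bC^M)^{\otimes\ell},\qquad n=N^\alpha,\qquad M=N^{r-\alpha},\qquad \rho=\frac{\ell-1}{n}.
\]
For $\ell=2$ and $\alpha\ge1$, it satisfies the hypothesis of \cite{CY} with the same $\alpha$.

\begin{theorem}\label{Thm-2}
Let $q\ge\ell\ge2$, and repeat each set of a sunflower with $\ell$ petals $q$ times, so that $k=q\ell$. There are explicit coefficients, with $d=(q+\ell)q^{\ell-1}$ and $\Gamma=1$, for which
\[
\|X_\free\|\le1+\sqrt{\ell/q},\qquad
\bE\|X_N\|^2\ge1+\rho-\frac{2\ell}{qN^r},\qquad
\Var\|X_N\|\le\frac1{qN^r}.
\]
\end{theorem}

\begin{corollary}\label{Coro-1}
The models of Theorem \ref{Thm-2} satisfy
\[
\frac{\|X_N\|}{\|X_\free\|}=\sqrt{1+\rho}+o(\rho)\quad\text{in probability}
\]
in each of the following regimes:
\begin{enumerate}
\item $N,\alpha,\ell$ are fixed and $q=r\to\infty$;
\item $\alpha,\ell$ and $r>3\alpha/2$ are fixed, $q=N^{2\alpha+1}$ and $N\to\infty$.
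\end{enumerate}
\end{corollary}

For instance, on three sites with supports $\{1,2\}$ and $\{2,3\}$, one obtains models with $\Gamma=1$ and $N(\|X_N\|-\|X_\free\|)\to1/2$. Thus, in a bound normalized by $\Gamma$ alone, the overlap factor $N^{-\alpha/4}$ of \eqref{eq-CY} improves to $N^{-\alpha}$ and no further.

The next example needs no matrix coefficients.

\begin{theorem}\label{Thm-3}
Consider a sequence of sunflowers with $k$ petals such that $n\to\infty$ and $k/n\to\lambda\in(0,\infty)$, and let $H=k^{-1/2}\sum_{i=1}^kG_i$. The mean spectral distribution of $H$ converges to the semicircle law on $[-2,2]$, and $\Var\|H\|\to0$. However,
\[
\bE\|H\|\ge\sqrt{1+\lambda}+\frac1{\sqrt{1+\lambda}}-2\sqrt{\frac\lambda M}-o(1).
\]
\end{theorem}

The case $r=2$, $\alpha=1$ is the nearest-neighbor Hamiltonian on a star with $k$ leaves. It has outliers whenever $k/N\to\lambda\in(0,\infty)$, however small $\lambda$ is, and it has none if $k=o(N)$. More generally, we obtain the exact range of validity of the spectral inclusion in \cite[Corollary 2]{CY}, understood in probability.

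\begin{corollary}\label{Coro-2}
Let $(N,m,r,\alpha)$ vary along a sequence with $N^\alpha\to\infty$, where $N$ may stay bounded. The following are equivalent.
\begin{enumerate}
\item[(a)] $\rho\to0$.
\item[(b)] For every sequence of admissible models with $\Gamma\le1$ and $\ln d=o(N^r)$, and every $\epsilon>0$, we have $\bP(\sp(X_N)\subseteq\sp(X_\free)+(-\epsilon,\epsilon))\to1$.
\item[(c)] For every sequence of admissible families of distinct supports, and every $\epsilon>0$, we have $\bP(\|k^{-1/2}\sum_iG_i\|\le2+\epsilon)\to1$.
\end{enumerate}
\end{corollary}

Finally, the simplest case of \cite{CY}, namely $k=2$ and $d=1$, has an exponent of its own.

\begin{theorem}\label{Thm-4}
Fix $N$ and $\alpha\ge1$, and let $J_1,J_2$ form a sunflower. For $a,b\ge0$ with $a^2+b^2=1$, the norm $\|aG_1+bG_2\|$ converges in probability, as $r\to\infty$, to a constant $e_n(a,b)$. There are universal constants $c,C>0$ such that
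\[
cN^{-4\alpha/3}\le\sup_{a,b}e_n(a,b)-2\le CN^{-4\alpha/3}.
\]
\end{theorem}

We represent $X_N$ by creation and annihilation operators and restrict it to polynomials of low degree. This approach to norm bounds is developed in \cite{BKNPW}; see also \cite{BKM}. Approximate Toeplitz relations are used to prove strong convergence in \cite{CC,Sh}. The new step in Theorem \ref{Thm-1} is to control the defect in these relations by a monogamy inequality, which can be viewed as a finite-$N$ counterpart of the clique number bound in \cite{OTY}.

Section \ref{sec:prelim} collects the tools. Sections \ref{sec:1}--\ref{sec:4} prove the four theorems and their corollaries, and Section \ref{sec:open} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tensor products and Fock space}

For $J\subseteq[m]$ and $a,b\in[N]^J$, let $E^J_{ab}$ be the corresponding matrix unit on the sites of $J$, tensored with the identity. Put $\cE_i=(\bC^N)^{\otimes J_i}\otimes(\bC^N)^{\otimes J_i}$ and $\cE=\bigoplus_i\cE_i$. On the symmetric Fock space $\bigoplus_p\mathrm{Sym}^p\cE$, with vacuum $\Omega$, let $c_{i,a,b}$ be the annihilation operator of $e_a\otimes e_b\in\cE_i$. We call $i$ the \emph{color} of this mode.

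The operators $c_{i,a,b}^*+c_{i,b,a}$ commute, and their joint law in the vacuum is that of the entries of the GUE matrices $N^{|J_i|/2}G_i$. The Wiener--It\^o isomorphism therefore identifies the Fock space with the $L^2$ space of these entries. Write $\cK_p=\cH\otimes\mathrm{Sym}^p\cE$. Then $\cK_{\le p}=\bigoplus_{j\le p}\cK_j$ is the space of $\cH$-valued polynomials of degree at most $p$, and multiplication by $G_i$ is
\[
G_i=L_i+L_i^*,\qquad L_i=N^{-|J_i|/2}\sum_{a,b}E_{ab}^{J_i}\otimes c_{i,a,b}^*.
\]

\subsection{Free probability}

We realize $s_i=S_i+S_i^*$, where the $S_i$ are the creation operators on the full Fock space $\cT$ over $\bC^k$; see \cite{NS}. For arbitrary bounded operators $Z_i$, factoring into a row and a column gives
\begin{equation}\label{eq-CS}
\Big\|\sum_iB_i\otimes Z_i\Big\|\le\sqrt\Gamma\,\Big\|\sum_iZ_iZ_i^*\Big\|^{1/2}.
\end{equation}
In particular, $\|X_\free\|\le2\sqrt\Gamma$. The second moment gives $\|X_\free\|\ge\sqrt\Gamma$.

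\begin{lemma}\label{Lem-Cuntz}
\begin{enumerate}
\item If $V_1,\dots,V_k$ are isometries with orthogonal ranges, then $\sp(\sum_iB_i\otimes(V_i+V_i^*))\subseteq\sp(X_\free)$.
\item For any bounded operators $Z_i$, we have $\|\sum_iB_i\otimes(Z_i+Z_i^*)\|\le\|\sum_iZ_iZ_i^*\|^{1/2}\|X_\free\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the universal property of the Cuntz--Toeplitz algebra \cite{Cu}, the map $S_i\mapsto V_i$ extends to a unital $*$-homomorphism. This gives (1). By the Frazho--Bunce--Popescu dilation theorem \cite{Po}, any tuple with $\sum_iZ_iZ_i^*\le1$ is the compression of a tuple of isometries with orthogonal ranges. So (2) follows by scaling.
\end{proof}

Let $\Cat_j$ be the Catalan numbers. For $x>0$, the series $g(x)=\sum_{j\ge0}\Cat_jx^{-2j-1}$ converges exactly when $x\ge2$, and
\begin{equation}\label{eq-g}
g(\theta+\theta^{-1})=\theta^{-1},\qquad\theta\ge1.
\end{equation}

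\subsection{Estimates on the operator norm}

The next lemma turns test vectors of low degree into lower bounds for the typical norm. It uses the Gaussian Poincar\'e, logarithmic Sobolev and concentration inequalities, and the duality formula for entropy \cite[Chapters 3--5]{BLM}.

\begin{lemma}\label{Lem-transfer}
Let $\sigma^2=\Gamma N^{-r}$. Then $\Var\|X_N\|\le\sigma^2$. Moreover, let $\Phi$ be a polynomial of degree at most $p$ in the entries of the $G_i$, with values in a finite direct sum of copies of $\bC^d\otimes\cH$ and with $\bE|\Phi|^2=1$. Then
\[
|\bE\langle\Phi,X_N\Phi\rangle|\le\bE\|X_N\|+2\sigma\sqrt p.
\]
\end{lemma}

\begin{proof}
Expand the GUE matrices in Hilbert--Schmidt orthonormal bases of Hermitian matrices. This makes $X_N$ a linear function of a standard real Gaussian vector $\mathbf z$, with
\begin{equation}\label{eq-lip}
\sum_i\|G_i\|^2\le N^{-r}|\mathbf z|^2.
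\end{equation}
By \eqref{eq-CS}, $F=\|X_N\|-\bE\|X_N\|$ is $\sigma$-Lipschitz. Hence $\Var F\le\sigma^2$ and $\ln\bE e^{sF}\le s^2\sigma^2/2$. The Hermite expansion gives $\bE|\nabla\Phi|^2\le p$, so $\mathrm{Ent}(|\Phi|^2)\le2p$. For $s>0$ we obtain
\[
s\,\bE[F|\Phi|^2]\le\mathrm{Ent}(|\Phi|^2)+\ln\bE e^{sF}\le2p+s^2\sigma^2/2.
\]
Optimize in $s$ and use $|\langle\Phi,X_N\Phi\rangle|\le\|X_N\||\Phi|^2$.
\end{proof}

\subsection{A matrix inequality}

Let $R_1,\dots,R_p\subseteq[m]$. Take a tensor product of copies of $\bC^N$, indexed by the pairs $(0,v)$ with $v\in[m]$ and $(u,v)$ with $v\in R_u$. Let $Q_{u,v}$ project onto $N^{-1/2}\sum_ae_a\otimes e_a$ in the factors $(0,v)$ and $(u,v)$, and let $Q_u=\prod_{v\in R_u}Q_{u,v}$.

\begin{lemma}\label{Lem-monogamy}
For $w_1,\dots,w_p\ge0$,
\[
\Big\|\sum_uw_uQ_u\Big\|\le\Lambda:=\max\sum_uw_uN^{|A_u|-|R_u|},
\]
where the maximum is over pairwise disjoint sets $A_u\subseteq R_u$.
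\end{lemma}

\begin{proof}
For $u\ne u'$ we have $Q_{u,v}Q_{u',v}Q_{u,v}=N^{-2}Q_{u,v}$, so $\|Q_{u,v}Q_{u',v}\|=1/N$. A product $Q_{u_1}\cdots Q_{u_j}$ is a tensor product over the sites $v$. At a given site, each change of index between consecutive projections contributes a factor at most $1/N$ to the norm.

Let $A^s_u$ be the set of sites $v$ for which the last $s'<s$ with $v\in R_{u_{s'}}$ exists and satisfies $u_{s'}=u$. For fixed $s$, the sets $A_u^s\subseteq R_u$ are disjoint and depend only on $u_1,\dots,u_{s-1}$. A site in $R_{u_s}\setminus A^s_{u_s}$ either sees a change of index at time $s$ or is visited for the first time. There are at most $m$ first visits, so
\[
\|Q_{u_1}\cdots Q_{u_j}\|\le N^m\prod_{s=1}^jN^{|A^s_{u_s}|-|R_{u_s}|}.
\]
Multiply by $w_{u_1}\cdots w_{u_j}$ and sum over $u_j$, then over $u_{j-1}$, and so on. This gives $\|\sum_uw_uQ_u\|^j\le N^m\Lambda^j$. Now let $j\to\infty$.
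\end{proof}

\section{Proof of Theorem \ref{Thm-1}}\label{sec:1}

{\bf Step 1.} We first show that in low degree the $L_i$ are close to isometries with orthogonal ranges, uniformly in $k$.

\begin{lemma}\label{Lem-Gram}
Let $\eta_p=\min\{\rho+pN^{-r},\,pN^{-\alpha}\}$. For all $\psi_1,\dots,\psi_k\in\cK_{\le p}$,
\[
\bigg|\,\Big\|\sum_iL_i\psi_i\Big\|^2-\sum_i\|\psi_i\|^2\bigg|\le\eta_p\sum_i\|\psi_i\|^2.
\]
\end{lemma}

\begin{proof}
Fix $i,j$, and put $K=J_i\cap J_j$ and $R=J_i\setminus J_j$. For $x,y\in[N]^K$, define
\[
P^{ij}_{xy}=N^{-|R|/2}\sum_{a,b\in[N]^R}E^R_{ba}\otimes c_{i,(x,a),(y,b)},\qquad
W_{ij}=N^{-|K|}\sum_{x,y}(P_{xy}^{ij})^*P_{xy}^{ij}.
\]
Then $L_i^*=N^{-|K|/2}\sum_{x,y}E^K_{yx}P^{ij}_{xy}$. The sets $K$, $J_i\setminus J_j$ and $J_j\setminus J_i$ are disjoint, so the canonical commutation relations give
\begin{equation}\label{eq-normal}
L_i^*L_j-\mathbf 1_{i=j}=N^{-|K|}\sum_{x,y,z}(P^{ji}_{xz})^*E^K_{yz}P^{ij}_{xy}.
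\end{equation}
The block matrix whose $(z,y)$ entry is $E^K_{yz}$ is a tensor flip, and hence is unitary. By Cauchy--Schwarz,
\[
|\langle\psi_i,(L_i^*L_j-\mathbf 1_{i=j})\psi_j\rangle|\le\tfrac12\langle\psi_i,W_{ji}\psi_i\rangle+\tfrac12\langle\psi_j,W_{ij}\psi_j\rangle.
\]
Sum over $i$ and $j$. The $W_{ij}$ preserve the degree and $\eta_p$ increases with $p$, so it remains to show that $\sum_iW_{ij}\le\eta_p$ on $\cK_p$ for each fixed $j$.

We have
\[
N^{|K|}W_{ij}=N^{-|R|}\sum_{a,a'}E^R_{a'a}\otimes\sum_{x,y,b}c^*_{i,(x,a'),(y,b)}c_{i,(x,a),(y,b)}.
\]
On $\cK_p$, this is a sum over the particles of color $i$. Each term is the projection $N^{-|R|}\sum_{a,a'}E^R_{a'a}\otimes E^R_{a'a}$, acting on $\cH$ and on the first tensor factor of that particle. Therefore $\sum_iW_{ij}$ is the restriction to $\cK_p$ of a block diagonal operator on
\[
\cH\otimes\cE^{\otimes p}=\bigoplus_{i_1,\dots,i_p}\cH\otimes\cE_{i_1}\otimes\dots\otimes\cE_{i_p}.
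\]
Its blocks are $\sum_{u=1}^pN^{-|J_{i_u}\cap J_j|}Q_u$, with $Q_u$ as in Lemma \ref{Lem-monogamy} for $R_u=J_{i_u}\setminus J_j$. By that lemma, the norm of a block is at most $\sum_uN^{x_u-|J_{i_u}|}$ for some integers $x_u=|A_u|$ satisfying
\[
0\le x_u\le|J_{i_u}|-\alpha,\qquad\sum_ux_u\le m-|J_j|\le m-r.
\]
Each term is at most $N^{-\alpha}$, which gives the bound $pN^{-\alpha}$. Convexity of the exponential on $[0,|J_{i_u}|-\alpha]$ also gives
\[
N^{x_u-|J_{i_u}|}\le N^{-|J_{i_u}|}+\frac{x_u}{|J_{i_u}|-\alpha}N^{-\alpha}\le N^{-r}+\frac{x_u}{r-\alpha}N^{-\alpha}.
\]
Summing over $u$ gives the bound $pN^{-r}+\rho$.
\end{proof}

{\bf Step 2.} We now prove \eqref{eq-norm}. By scaling, assume $\Gamma=1$. Put $D=dN^m$ and $h=\ln(4D)+t^2=N^r\delta$, and let $T_j$ be the Chebyshev polynomials of the first kind.

Suppose that a bounded self-adjoint operator $X'$, on a space containing $\bC^d\otimes\cK_{\le p}$, agrees with multiplication by $X_N$ on $\bC^d\otimes\cK_{\le p-1}$. For every real polynomial $f$ of degree at most $p$, we then have
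\begin{equation}\label{eq-poly}
\bE\Tr f(X_N)^2=\sum_e\|f(X')(e\otimes\Omega)\|^2\le D\sup_{\sp(X')}f^2,
\end{equation}
where $e$ runs over an orthonormal basis of $\bC^d\otimes\cH$.

Take $p=\lceil N^r\delta^{2/3}\rceil$, and let $X'$ be the compression of $X_N$ to $\bC^d\otimes\cK_{\le p}$. The compression of $L_i$ equals $L_i$ on $\cK_{\le p-1}$ and vanishes on $\cK_p$. Lemmas \ref{Lem-Gram} and \ref{Lem-Cuntz}(2) give
\[
\|X'\|\le z:=\sqrt{1+\rho+\delta^{2/3}}\,\|X_\free\|.
\]
Let $y=\delta^{1/3}/2$, so that $2py\ge h$. By \eqref{eq-poly} with $f(x)=T_p(x/z)$,
\[
\bP(\|X_N\|>z\cosh y)\le\frac{D}{\cosh^2(py)}\le4De^{-h}=e^{-t^2}.
\]
Since $y\le1/2$, we have $\cosh^2y\le1+4y^2=1+\delta^{2/3}$, and \eqref{eq-norm} follows.

\smallskip
{\bf Step 3.} For \eqref{eq-spec}, take $p=\lceil N^r\sqrt\delta\rceil$. Then $3\le p\le N^r$ and $\eta:=\eta_{p-1}\le\rho+\sqrt\delta<1$. Consider the row $\mathbf L=(L_1,\dots,L_k):\cK_{\le p-1}^{\oplus k}\to\cK_{\le p}$. By Lemma \ref{Lem-Gram}, the row $(V_1,\dots,V_k)=\mathbf L|\mathbf L|^{-1}$ is an isometry at distance at most $\eta$ from $\mathbf L$.

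Embed $\cK_{\le p}$ in $\cK_{\le p-1}\oplus(\cK_p\otimes\cT)$ by means of the vacuum of $\cT$. Extend both $L_i$ and $V_i$ from $\cK_{\le p-1}$ by letting them act as $1\otimes S_i$ on the second summand, and call the extensions $L_i'$ and $V_i'$. The $V_i'$ are isometries with orthogonal ranges, and \eqref{eq-poly} applies to $X'=\sum_iB_i\otimes(L_i'+L_i'^*)$. By \eqref{eq-CS} and Lemma \ref{Lem-Cuntz}(1),
\[
\Sigma:=\sp(X')\subseteq\sp(X_\free)+[-2\eta,2\eta]\subseteq[-4,4].
\]

Let $\mu$ be the mean spectral distribution of $X_N$. Its support is unbounded, so it has orthonormal polynomials $\varphi_0,\dots,\varphi_p$. Put $\mathcal C=\sum_j\varphi_j^2$. Then $\int\mathcal C\,d\mu=p+1$. By Cauchy--Schwarz and \eqref{eq-poly}, we have $\mathcal C(x_0)\ge f(x_0)^2$ whenever $\deg f\le p$ and $|f|\le1$ on $\Sigma$.

Let $\epsilon=18\sqrt\delta\le1$ and $j=\lfloor p/2\rfloor\ge p/3$. For $x_0$ at distance at least $\epsilon$ from $\Sigma$, choose
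\[
f(x)=T_j\Big(1+\frac{\epsilon^2-(x-x_0)^2}{50}\Big)\ \text{ if }|x_0|\le5,\qquad f(x)=T_j(x/4)\ \text{ otherwise.}
\]
In both cases $|f|\le1$ on $\Sigma$ and $|f(x_0)|\ge\frac12(1+\epsilon/5)^j\ge\frac12e^{j\epsilon/6}$. Hence $\mathcal C(x_0)\ge\frac14e^{p\epsilon/9}\ge\frac14e^{2h}$. The expected number of eigenvalues of $X_N$ at distance at least $\epsilon$ from $\Sigma$ is therefore at most $4D(p+1)e^{-2h}\le e^{-2t^2}$. Since $2\eta+\epsilon\le2\rho+20\sqrt\delta$, this proves \eqref{eq-spec}. \qed

\section{Proof of Theorem \ref{Thm-2}}\label{sec:2}

{\bf Step 1.} We construct the coefficients. Let $\cW_0=(\bC^q)^{\otimes[\ell]}$ and $\cW_i=(\bC^q)^{\otimes([\ell]\setminus\{i\})}$, and take $\bC^d=\cW_0\oplus\dots\oplus\cW_\ell$. For $i\in[\ell]$ and $a\in[q]$, let $C_{ia}$ map $\cW_i$ to $\cW_0$ by inserting $e_a$ in position $i$, and let it vanish on the other summands. Then
\[
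\sum_{i,a}C_{ia}^*C_{ia}=q\,1_{\cW_0^\perp},\qquad\sum_{i,a}C_{ia}C_{ia}^*=\ell\,1_{\cW_0}.
\]
Let $G_{ia}$ act on the $i$-th set of the sunflower, with coefficient $B_{ia}=q^{-1/2}(C_{ia}+C_{ia}^*)$. Then $\Gamma=\max\{1,\ell/q\}=1$.

Both $X_N$ and $X_\free$ are off-diagonal for the decomposition $\cW_0\oplus\cW_0^\perp$. Thus $\|X_N\|=\|Y\|$ with $Y=q^{-1/2}\sum C_{ia}\otimes G_{ia}$, and
\[
\|X_\free\|\le q^{-1/2}\Big(\Big\|\sum C_{ia}\otimes S_{ia}\Big\|+\Big\|\sum C_{ia}\otimes S_{ia}^*\Big\|\Big)=1+\sqrt{\ell/q}.
\]
On $\cW_i\otimes\cH$, the operator $Y$ acts as the column
\[
Y_i=q^{-1/2}\sum_ae_a\otimes G_{ia}:\ \bC^n\otimes\bC^M\to\bC^n\otimes(\bC^q\otimes\bC^M)
\]
on the core and the $i$-th petal, and as the identity elsewhere. Hence $\|Y\|^2\le\sum_i\|Y_i\|^2\le q^{-1}\sum_{i,a}\|G_{ia}\|^2$. The variance bound follows from \eqref{eq-lip} and the Poincar\'e inequality.

\smallskip
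{\bf Step 2.} We exhibit a test vector, modelled on the optimal cloning state. Write the first column of $Y_i$ as
\[
Y_i(e_1\otimes e_1)=n^{-1/2}\sum_{x=1}^ne_x\otimes w_{ix},\qquad w_{ix}\in\bC^q\otimes\bC^M.
\]
All entries of all the $w_{ix}$ are independent centered Gaussians, real or complex, of variance $1/(qM)$. Put $\nu_i=|w_{i1}|^2$, $\nu=\prod_i\nu_i$ and $\Lambda=\sum_i\nu_i^{-1}$.

Let $\xi_i\in\cW_i\otimes\cH$ be the product of $e_1\otimes e_1$, on the core and the $i$-th petal, with $\bigotimes_{j\ne i}w_{j1}$. For $\xi=\bigoplus_i\xi_i$ we have $|\xi|^2=\nu\Lambda$ and
\[
\sqrt n\,Y\xi=\ell\,e_1\otimes\bigotimes_jw_{j1}+\sum_{x\ge2}e_x\otimes\sum_i\Big(w_{ix}\otimes\bigotimes_{j\ne i}w_{j1}\Big),
\]
where $w_{ix}$ sits in position $i$. Conditionally on the vectors $w_{j1}$, the expectation of $n|Y\xi|^2$ is $\nu(\ell^2+(n-1)\Lambda)$. By Jensen's inequality,
\[
\bE\|Y\|^2\ge\frac{n-1}n+\frac{\ell^2}n\bE\Lambda^{-1}\ge\frac{n-1}n+\frac{\ell}{n\,\bE\nu_1^{-1}}.
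\]
The variable $qM\nu_1$ is the average of two dependent chi-square variables with $qM$ degrees of freedom: split each complex entry into its real and imaginary parts, and use each real entry twice. By convexity, $\bE\nu_1^{-1}\le qM/(qM-2)$. Since $nM=N^r$, the theorem follows. \qed

\begin{proof}[Proof of Corollary \ref{Coro-1}]
In both regimes $q^{-1/2}=o(\rho)$, so Theorem \ref{Thm-2} and Chebyshev's inequality give the lower bound. For the upper bound, apply \eqref{eq-norm} with $t^2=r\ln N$. Then $\delta=O(N^{-r}r\ln N)$, and $\delta^{2/3}=o(\rho)$ in both regimes.
\end{proof}

\section{Proof of Theorem \ref{Thm-3}}\label{sec:3}

Write $H=L+L^*$ with $L=k^{-1/2}\sum_iL_i$. By Lemma \ref{Lem-Gram}, $\|L^*L-1\|\le p/n$ on $\cK_{\le p}$. Also, $L^*$ vanishes on $\cK_0$. So the vacuum expectation of any fixed word in $L,L^*$ converges to that of the same word in $S_1,S_1^*$, which gives the semicircle law. The variance is bounded by Lemma \ref{Lem-transfer}.

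Let $H$ act by left multiplication on $\mathrm{End}(\cH)$-valued polynomials, with inner product $M^{-k}\bE\Tr\Phi^*\Psi$. Put $T=\lfloor\sqrt n\rfloor$, and let $A$ be the compression of $H$ to degree at most $k+T+1$. By Lemma \ref{Lem-transfer},
\begin{equation}\label{eq-A}
\bE\|H\|\ge\|A\|-2\sqrt{\lambda/M}-o(1).
\end{equation}
We use the orthonormal basis formed by normalized matrix units tensored with occupation number vectors. In this basis, $L_i$ and $L_i^*$ have nonnegative entries. By \eqref{eq-normal}, so does $L_i^*L_i-1$.

\smallskip
{\bf Step 1.} We build a vector in which a positive fraction of the colors is occupied. For a unit vector $v\in\bC^n$, let $Z_i(v)=\sqrt n\,(v^*\otimes1)G_i(v\otimes1)$, a matrix on the $i$-th petal. The GUE covariance gives
\[
\bE[Z_i(v)Z_i(w)]=|\langle v,w\rangle|^2\,1,\qquad\bE[Z_i(v)G_i]=n^{-1/2}vv^*\otimes1.
\]
For $F\subseteq[k]$, define
\[
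\Psi_F=\int vv^*\otimes\prod_{i\in F}Z_i(v)\,dv,
\]
where $dv$ is the uniform probability measure on the sphere. Monomials in $v,\bar v$ have nonnegative integrals. So $\Psi_F$ has nonnegative coordinates, and it is supported on basis vectors with one particle of each color in $F$ and no others.

The $\Psi_F$ are orthogonal. For $|F|=p$ and $i\notin F$,
\[
\|\Psi_F\|^2=\iint|\langle v,w\rangle|^{2p+2}dv\,dw=\binom{n+p}{p+1}^{-1},\qquad
\langle\Psi_{F\cup\{i\}},G_i\Psi_F\rangle=n^{-1/2}\|\Psi_F\|^2.
\]
By parity, $\langle\Psi_{F'},G_i\Psi_F\rangle=0$ unless $F\triangle F'=\{i\}$. Let $\Psi_p$ be the unit vector in the direction of $\sum_{|F|=p}\Psi_F$. These formulas yield
\[
\langle\Psi_{p+1},H\Psi_p\rangle=\Big(\frac{k-p}k\cdot\frac{n+p+1}n\cdot\frac{p+1}{p+2}\Big)^{1/2}.
\]
Fix $\epsilon\in(0,1)$, put $p_0=\lfloor\epsilon k\rfloor$, and for large $n$ let $u=(T+1)^{-1/2}\sum_{p=p_0}^{p_0+T}\Psi_p$. This is a nonnegative unit vector, and
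\begin{equation}\label{eq-u}
\langle u,Au\rangle\longrightarrow2\sqrt{(1-\epsilon)(1+\epsilon\lambda)}.
\end{equation}

\smallskip
{\bf Step 2.} The limit in \eqref{eq-u} is below $2$ when $\lambda\le1$. We improve it by a Schur complement, as in the study of spiked Wigner matrices \cite{Pe}. Let $\Pi$ project onto the basis vectors in which some color is occupied at least twice, so that $\Pi u=0$. For $x>\|A\|$, the Schur complement of the block $\Pi(x-A)\Pi$ in $x-A$ is positive. Hence
\begin{equation}\label{eq-Schur}
x\ge\langle u,Au\rangle+\sum_{j\ge0}x^{-j-1}\langle u,A\Pi(\Pi A\Pi)^j\Pi Au\rangle.
\end{equation}
Every matrix in this sum has nonnegative entries. We claim that
\begin{equation}\label{eq-Cat}
\langle u,A\Pi(\Pi A\Pi)^{2j}\Pi Au\rangle\ge\frac{p_0}k\Cat_j,\qquad0\le j\le T.
\end{equation}

Since $u$ is nonnegative, it suffices to bound the diagonal entry at each basis vector $\xi$ in its support. Expand the operator into words in the $L_l,L_l^*$, each with weight $k^{-j-1}$. Keep only the words $L_i^*WL_i$ in which color $i$ is occupied in $\xi$ and $W$ reduces to the empty word by successive deletions of factors $L_l^*L_l$. There are at least $p_0$ choices of $i$, and $k^j\Cat_j$ choices of $W$.

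At every intermediate stage of such a word, color $i$ is occupied at least twice and the degree is at most $k+j+1$. So the projections have no effect. Since $L_l^*L_l\ge1$ entrywise, each retained word has diagonal entry at least $1$. This proves \eqref{eq-Cat}.

Insert \eqref{eq-Cat} in \eqref{eq-Schur} and let $x\downarrow\|A\|$. By \eqref{eq-u} and Fatou's lemma, every finite limit point $x$ of $\|A\|$ satisfies
\[
x\ge2\sqrt{(1-\epsilon)(1+\epsilon\lambda)}+\epsilon g(x).
\]
In particular $g(x)<\infty$, so $x=\theta+\theta^{-1}$ with $\theta\ge1$. By \eqref{eq-g},
\[
\theta+\frac{1-\epsilon}\theta\ge2\sqrt{(1-\epsilon)(1+\epsilon\lambda)}.
\]
Choose $\epsilon=\lambda/(1+2\lambda)$. The right side becomes $2(1+\lambda)^{3/2}/(1+2\lambda)$, which is the value of the left side at $\theta=\sqrt{1+\lambda}$. The left side is strictly increasing on $[1,\infty)$, so $\theta\ge\sqrt{1+\lambda}$. Together with \eqref{eq-A}, this proves the theorem. \qed

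\begin{proof}[Proof of Corollary \ref{Coro-2}]
Assume (a). With $M=N^{r-\alpha}$, we have
\[
\frac{m\ln N}{N^r}=\frac{\ln N^r}{N^r}+\rho\,\frac{\ln M}M\longrightarrow0.
\]
So \eqref{eq-spec} with $t^2=\ln N^r$ gives (b). Taking $d=1$ and $B_i=k^{-1/2}$ in (b) gives (c).

Suppose that (a) fails, so that $\rho\ge\rho_0>0$ along a subsequence. Fix an integer $s\ge1$ and put $\lambda=\rho_0/s$. Take a sunflower with a core of $\alpha$ sites and $k=\lfloor\lambda N^\alpha\rfloor$ petals of $s(r-\alpha)$ sites each. It uses at most $\alpha+m-r\le m$ sites, and it is admissible. Its petals have dimension at least $2^s$. By Theorem \ref{Thm-3}, with probability tending to one,
\[
\Big\|k^{-1/2}\sum_iG_i\Big\|-2\ge\Big(\frac{2+\lambda}{\sqrt{1+\lambda}}-2\Big)-2\sqrt{\lambda2^{-s}}-o(1).
\]
As $s\to\infty$, the bracket is asymptotic to $\rho_0^2/(4s^2)$, while the next term is exponentially small. For a large fixed $s$, this contradicts (c).
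\end{proof}

\section{Proof of Theorem \ref{Thm-4}}\label{sec:4}

{\bf Step 1.} We identify the limit. Let $(A_\nu)$ be a Hilbert--Schmidt orthonormal basis of the Hermitian $n\times n$ matrices. Then
\[
G_1=n^{-1/2}\sum_\nu A_\nu\otimes W_\nu\otimes1,\qquad G_2=n^{-1/2}\sum_\nu A_\nu\otimes1\otimes W_\nu',
\]
with independent GUE matrices $W_\nu,W_\nu'$ of size $M$. By the theorem of Belinschi and Capitaine \cite{BC} (see also \cite{CGV}), the family $(W_\nu\otimes1,1\otimes W'_\nu)$ converges strongly to $(s_\nu\otimes1,1\otimes s_\nu)$ in the minimal tensor product. Strong convergence extends to matrix coefficients of fixed size. Hence the limit exists and equals $e_n=\|L+L^*\|$, where in this section
\[
L=aL_1+bL_2,\quad L_1=n^{-1/2}\sum_{x,y}E_{xy}\otimes S_{xy}\otimes1,\quad L_2=n^{-1/2}\sum_{x,y}E_{xy}\otimes1\otimes S_{xy}.
\]
Here the $S_{xy}=\sum_\nu(A_\nu)_{xy}S_\nu$ are isometries with orthogonal ranges.

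\smallskip
{\bf Step 2.} We prove the lower bound. Let $a,b>0$. For a pairing $\pi$ of $[2p]$, define the genus by $2\gen(\pi)=p+1-\#(\gamma\pi)$, where $\gamma$ is the long cycle and $\#$ counts cycles. Wick's formula, applied on each tensor factor, gives
\[
\bE\tr(aG_1+bG_2)^{2p}=\sum_{\pi=\pi_1\sqcup\pi_2}a^{2|\pi_1|}b^{2|\pi_2|}\,n^{-2\gen(\pi)}M^{-2\gen(\pi_1)-2\gen(\pi_2)}.
\]
The sum is over pairings whose chords are colored $1$ or $2$, and $\tr$ is the normalized trace. As $M\to\infty$, only noncrossing $\pi_1$ and $\pi_2$ survive, and we obtain the moments $\tau_{2p}$ of $L+L^*$. They are at least $\Cat_p$, so $e_n=\theta+\theta^{-1}$ for some $\theta\ge1$.

Suppose that exactly $j$ chords of color $2$ cross another chord. Deleting them leaves a noncrossing partial pairing $\pi'$, with $\#(\gamma\pi')=p-j+1$. Each transposition changes the number of cycles by one, so $\gen(\pi)\le j$.

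Split the weight of each uncrossed chord of color $2$ as $b^2=b^2/n^2+\beta$, where $\beta=b^2(1-n^{-2})$. We see that $\tau_{2p}$ is at least the total weight of the pairings with three types of chords, of weights $a^2$, $b^2/n^2$ and $\beta$, in which every crossing is between the first type and the second.

The pairings that use only the first two types give the moments $\mu_{2p}$ of $a\,s\otimes1+\frac bn1\otimes s$, so $\mu_{2p}^{1/2p}\to2(a+b/n)$. In each of the $2p+1$ gaps of such a pairing, insert a sequence of chords of the third type, each enclosing an arbitrary noncrossing pairing with all three types allowed. Different choices give different pairings. The three weights sum to $1$, so for $x>e_n$,
\[
\infty>\sum_p\tau_{2p}x^{-2p-1}\ge\sum_p\mu_{2p}\,(x-\beta g(x))^{-2p-1}.
\]
Therefore $x-\beta g(x)\ge2(a+b/n)$. Letting $x\downarrow e_n$ and using \eqref{eq-g}, we get
\[
\theta^2-2(a+b/n)\theta+a^2+b^2/n^2\ge0.
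\]
The roots of this quadratic are positive, and their product is less than $1$. So $\theta$ is at least the larger root, which is $a+b/n+\sqrt{2ab/n}$.

Take $b=(2n)^{-1/3}$. Since $n\ge2$, we have $b^2<2/5$ and $\sqrt a>3/4$. Hence $\theta\ge1-b^2+2b^2\sqrt a\ge1+b^2/2$, and $e_n-2\ge b^4/5=(2n)^{-4/3}/5$.

\smallskip
{\bf Step 3.} We prove the upper bound. We may assume that $a\ge b$ and that $n$ is large. The $L_i$ are isometries. Factoring
\[
L_1^*L_2=n^{-1}\sum_{x,y,z}E_{yz}\otimes S_{xy}^*\otimes S_{xz}
\]
into a row, a flip and a column, as in \eqref{eq-normal}, gives $\|L_1^*L_2\|\le1/n$. So $\|L\|^2\le1+2ab/n$. This settles the case $b\le n^{-1/3}$, and it shows that $\|L^j\|^2\le e$ for $j\le n$. From now on, let $b>n^{-1/3}$.

Let $\tr_n$ be the normalized partial trace on the core. If $Z$ acts trivially on the second tensor factor, direct computation gives $L_1^*ZL_1=\tr_nZ$ and $L_2^*\tr_n(L_2Z)=n^{-2}Z$. Moreover, $\tr_nZ$ commutes with $L_1^*$. It follows that
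\begin{equation}\label{eq-double}
L_2^*(L_1^*)^{i+1}L_2^{i'+1}L_1=n^{-2}L_2^{i'}(L_1^*)^i,\qquad i,i'\ge0.
\end{equation}
Decompose $L^j$ according to its initial run of equal letters, in two ways:
\[
L^j=a^jL_1^j+\sum_{i<j}a^ib\,L_1^iL_2L^{j-i-1}=b^jL_2^j+\sum_{i'<j}b^{i'}a\,L_2^{i'}L_1L^{j-i'-1}.
\]
For $j\le n$, each sum has norm at most $1+\sqrt e$. In $(L^j)^*L_1^*L_2L^j$, use the first expression on the left and the second on the right, and apply \eqref{eq-double} to the product of the two sums. Since $1-a\ge b^2/2$ and $1-b\ge1/4$, we find
\[
\|(L^j)^*L_1^*L_2L^j\|\le C\Big(\frac{a^j}n+\frac1{bn^2}\Big).
\]
Now $L^*L-1=ab(L_1^*L_2+L_2^*L_1)$. Telescoping gives, for all $j\le n$,
\[
\|(L^j)^*L^j-1\|\le\frac{C'}{bn}\le\kappa:=C'n^{-2/3}.
\]

We finish with the standard averaging that makes an operator similar to a contraction. Put $\omega=(1+\kappa)^{1/(2n)}$ and $R=n^{-1}\sum_{j=0}^{n-1}\omega^{-2j}(L^j)^*L^j$. Then
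\[
\frac{1-\kappa}{1+\kappa}\le R\le1+\kappa,\qquad
\omega^{-2}L^*RL-R=\frac1n\big(\omega^{-2n}(L^n)^*L^n-1\big)\le0.
\]
Expanding $|\omega^{-1/2}R^{1/2}L\mp\omega^{1/2}R^{-1/2}|^2\ge0$, we conclude that
\[
\pm(L+L^*)\le\omega(R+R^{-1})\le2+O(\kappa/n+\kappa^2)=2+O(n^{-4/3}).
\]
This completes the proof. \qed

\section{Open questions and perspectives}\label{sec:open}

For arbitrary matrix coefficients, Corollary \ref{Coro-1} gives the exact cost of the overlaps in a sunflower. Several finer questions are not settled here.

(1) When $M\to\infty$ in Theorem \ref{Thm-3}, our results place $\|H\|$ asymptotically between $(2+\lambda)/\sqrt{1+\lambda}$ and $2\sqrt{1+\lambda}$. Does the norm converge, and to what limit?

(2) Does the exponent $4/3$ of Theorem \ref{Thm-4} persist for scalar coefficients and any number of supports with $|J_i|>m/2$? Theorem \ref{Thm-1} only gives the exponent $1$.

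(3) Does the threshold $\rho\to0$ remain valid when the same GUE matrix acts on all the supports, as in the physical model that motivated \cite{CY}?

\end{document}
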